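# Interior-Point Methods Based on Large Neighborhoods Can Need Nearly √n Iterations on Random Linear Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point methods based on large neighborhoods are commonly expected to need polylogarithmically many iterations on random problems. We show that this expectation can fail. Take as constraints $n$ independent tangent planes of the unit sphere in $\mathbb R^3$, whose normals have a fixed positive $C^1$ density that differs almost everywhere from the uniform one. For almost every objective direction, with high probability, two classes of methods need $\sqrt n/(\log n)^{O(1)}$ iterations. The first class consists of feasible and infeasible large-update kernel methods with a constant threshold, barrier updates by bounded factors, and centering steps of bounded overshoot. The second consists of long-step methods in a fixed wide neighborhood, with a well-scaled start and centering parameters bounded away from zero. Within these limits the step size, common to the primal and the dual, is arbitrary. The exponent $1/2$ is optimal for the first class. For a model with a standard Gaussian $\lfloor\sqrt n\rfloor\times n$ matrix, we prove that infeasible long-step methods started at the all-one point need $n^{1/12-o(1)}$ iterations to halve the residual.

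**Keywords** Linear optimization · Primal-dual interior-point methods · Large neighborhoods · Average-case complexity

**Mathematics Subject Classification** 90C05 · 90C51 · 60D05

## 1 Introduction

We study the number of iterations that primal-dual interior-point methods (IPMs) need on random instances of the linear optimization (LO) problem (P) and its dual (D) (see Sect. 3).

Small-update IPMs reduce the duality gap by a constant factor in $O(\sqrt n)$ iterations. Methods based on large neighborhoods are much faster in practice, but their known bounds are no better. Kernel functions bring the bound for feasible large-update methods down to $O(\sqrt n\log n)$ [1, 2]. Building on [3], Asadi and Roos [4] designed an infeasible method of this kind. Its bound is $O(n^{3/2}(\log n)^3)$, whereas a practical variant stopped within 33 iterations on each of their test problems. They point to this discrepancy as an irony of the subject. It raises the question whether powers of $n$ occur only on contrived instances.

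The usual expectation is that they do. Under a heuristic randomness assumption, Mizuno et al. [5] anticipated $O(\log n)$ iterations per digit for methods in a wide neighborhood. Random models were introduced by Borgwardt [6] and Todd [7]. The rigorous average-case and smoothed analyses in [8–10] estimate the accuracy needed for termination, but retain the worst-case rate of convergence.

The published lower bounds that we know of concern constructed instances. Todd and Ye [11] proved that long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Bounds close to $\sqrt n$ for methods that follow the central path closely were obtained from redundant Klee–Minty cubes [12, 13]. The exponential bound in [14] uses coefficients of enormous size. Closest to our approach is the example of Powell [15], in which Karmarkar's method creeps along the boundary of a finely discretized disc. We borrow that picture. In our setting it is the central path itself that creeps along the boundary, and it does so for almost every objective.

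Our main model has three dual variables and $n$ independent constraints tangent to the unit sphere. For example, the normals may be normalized Gaussian vectors whose covariance is not a multiple of the identity. For almost every objective direction, the following bounds hold with high probability.

- Large-update kernel methods, feasible or infeasible, need $\Omega(\sqrt n/(\log n)^{3/2})$ steps (Theorem 6.1). We assume a constant threshold, updates by bounded factors, and centering steps of bounded overshoot. The bound matches the upper bound in [1, 2] up to logarithmic factors.
- Long-step methods in a fixed wide neighborhood need $\sqrt n/(\log n)^{O(1)}$ steps (Theorem 6.2). We assume a well-scaled start and centering parameters bounded away from zero.

The uniform density is an exception to these theorems, so one may ask whether rotational symmetry restores a polylogarithmic bound. In general it does not. For a standard Gaussian matrix with $\lfloor\sqrt n\rfloor$ rows, infeasible long-step methods started at the all-one point need $n^{1/12-o(1)}$ steps (Theorem 7.1).

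In all three theorems the primal and dual step sizes are equal. Each bound holds simultaneously for all admissible choices of step sizes and parameters, even if these are made with full knowledge of the solution.

Section 2 fixes the notation, and Sect. 3 describes the methods. Section 4 introduces the main model. Section 5 shows that the dual iterate can move only $O(\sqrt{\log n/n})$ per step, while the centers lie much farther apart. Section 6 turns this into iteration bounds. Gaussian matrices are treated in Sect. 7, and Sect. 8 concludes.

## 2 Notations

The all-one vector is $\mathbf e$. Products, quotients, roots and inequalities of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and
$$\lambda:=\log n .$$
The letter $C$ denotes a positive constant that may change from line to line. It may depend on the fixed parameters of the model and the method, but not on $n$ or on the run. The same convention applies to $O(\cdot)$ and $o(\cdot)$. We always assume that $n$ is sufficiently large. *With high probability* means with probability tending to 1.

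## 3 Two Classes of Methods Based on Large Neighborhoods

Let $A\in\mathbb R^{m\times n}$ have columns $a_1,\dots,a_n$. We deal with the problems
$$\min\{\mathbf e^Tx:\ Ax=b,\ x\ge0\},\tag{P}$$
$$\max\{b^Ty:\ A^Ty+s=\mathbf e,\ s\ge0\},\tag{D}$$
where $b=nu$ and $u$ is a unit vector.

Every step below has the form $(x^+,y^+,s^+)=(x,y,s)+\alpha(\Delta x,\Delta y,\Delta s)$, with $\alpha>0$, and keeps $x$ and $s$ positive. If $s\Delta x+x\Delta s=r$, then
$$xs^++x^+s=2xs+\alpha r,\qquad \sqrt{x^+s^+}\le\sqrt{xs}+\frac{\alpha r}{2\sqrt{xs}}.\tag{1}$$
The inequality is the arithmetic-geometric mean inequality for $xs^+$ and $x^+s$.

### 3.1 Large-Update Methods Based on Kernel Functions

Let $\psi$ be twice differentiable on $]0,\infty[$, with $\psi(1)=\psi'(1)=0$ and $\psi''\ge1$. It may depend on $n$. This includes the logarithmic kernel and the kernels
$$\psi_q(t)=\frac{t^2-1}{2}+\frac{t^{1-q}-1}{q-1},\qquad q>1,$$
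used in [4]. For $\mu>0$ put $v=\sqrt{xs/\mu}$ and $\Psi(v)=\sum_j\psi(v_j)$. Then
$$\|v-\mathbf e\|^2\le2\Psi(v).\tag{2}$$

Fix constants $\tau>0$, $\Gamma>0$ and $\theta_0\in\,]0,1[$. The *feasible large-update method* starts from a strictly feasible triple with $\Psi(v)\le\tau$ for some $\mu\ge1$. An outer iteration replaces $\mu$ by $(1-\theta)\mu$, for any $\theta\in\,]0,\theta_0]$. It then takes centering steps until $\Psi(v)\le\tau$. These use the direction given by
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=-\mu v\psi'(v).$$
We allow any step size of *bounded overshoot*, which means that
$$-\alpha\psi'(v_j)\le\Gamma,\qquad 1\le j\le n.\tag{3}$$
This restricts only the coordinates with $v_j<1$.

The default step size in [2, 4] satisfies (3) with $\Gamma=1/2$. Indeed, it equals $1/\psi''(t)$, where $-\psi'(t)=2\|\psi'(v)\|$, and $-\psi'(t)\le\psi''(t)$ because $\psi''$ is decreasing for the kernels used there. Much longer steps are allowed too. For a fixed kernel, (3) permits steps of constant size as long as $\min_jv_j$ is bounded away from zero.

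The *infeasible large-update method* [4] starts at $\zeta(\mathbf e,0,\mathbf e)$ with $\mu=\zeta^2$. Each outer iteration begins with a feasibility step of size $\theta$ in the direction given by
$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=\mathbf e-A^Ty-s,\qquad s\Delta x+x\Delta s=0,$$
and then continues as above. With $\nu=\mu/\zeta^2$, the iterates satisfy
$$b-Ax=\nu(b-\zeta A\mathbf e),\qquad A^Ty+s=(1-\nu+\nu\zeta)\mathbf e.\tag{4}$$
We assume $\zeta\ge\lambda$. In our model this follows from the usual requirement that $\zeta$ dominates an optimal solution (see Sect. 4).

**Lemma 3.1** *Let $\Gamma_1=(1+\max\{\sqrt{2\tau},\Gamma\})^2$. In an outer iteration that starts with parameter $\mu$, all iterates satisfy $xs\le\Gamma_1\mu\mathbf e$, and all steps satisfy $xs^+\le2\Gamma_1\mu\mathbf e$.*

*Proof* The first bound holds at the start by (2). By (1), a feasibility step has $x^+s^+\le xs$ and $xs^+\le2xs$. For a centering step, (3) gives
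$$v_j-\tfrac12\alpha\psi'(v_j)\le\max\{v_j,1+\Gamma\}.$$
Both claims now follow from (1) by induction. □

### 3.2 Long-Step Methods

Fix $\gamma\in\,]0,1[$. A *well-scaled start* is a triple with $x^0,s^0>0$ and
$$A^Ty^0+s^0=\mathbf e,\qquad \gamma\mathbf e\le x^0s^0\le\mathbf e/\gamma,\qquad\|b-Ax^0\|\le2n.$$
The *long-step method* begins at such a triple with $\mu=1$. In each iteration it chooses $\sigma\in[0,1]$ and solves
$$A\Delta x=b-Ax,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\sigma\mu\mathbf e-xs.$$
It may take any step size $\alpha\in\,]0,1]$ such that
$$x^+s^+\ge\gamma\mu^+\mathbf e,\qquad\text{where }\mu^+:=(1-\alpha+\alpha\sigma)\mu.$$

For a feasible start with gap $n$ one has $\mu=x^Ts/n$ throughout, and this is the classical wide-neighborhood method [5, 16]. For the start $(\mathbf e,0,\mathbf e)$ it is an infeasible method in which $\mu$ is carried as a parameter. In all cases $b-Ax=\nu(b-Ax^0)$, where $\nu$ is the product of the factors $1-\alpha$ so far. Thus $\nu\le\mu\le1$.

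Write $w=xs$ and $q=s^+/s-\mathbf e$. Direct computation gives
$$w^+-\mu^+\mathbf e=(1-\alpha)(w-\mu\mathbf e)+(x^+-x)(s^+-s),\tag{5}$$
$$(x^+-x)(s^+-s)=\alpha q(\sigma\mu\mathbf e-w)-wq^2.\tag{6}$$

**Lemma 3.2** *The long-step method satisfies $w\le\mathbf e/\gamma$ and $xs^++x^+s\le2w+\mu\mathbf e$, also at intermediate points of a step. Suppose that always $\sigma\ge\sigma_0$, where $\sigma_0\in\,]0,1[$, and put $\kappa=\min\{1/2,\ \sigma_0/(4\log(1/\sigma_0))\}$. Then the iterates satisfy*
$$w\le\frac4\gamma\mu^{2\kappa}\mathbf e,\qquad 1-\alpha\le\Big(\frac{\mu^+}\mu\Big)^{1+\kappa}.$$

*Proof* By (1) and $w\ge\gamma\mu\mathbf e$,
$$\sqrt{w^+}\le\Big(1-\frac\alpha2\Big)\sqrt w+\frac\alpha2\sqrt{\mu/\gamma}\;\mathbf e.\tag{7}$$
The first assertions follow from (1) and (7).

If $\sigma\ge\sigma_0$, then $\mu^+/\mu\ge\sigma_0^\alpha$, and hence $(\mu^+/\mu)^\kappa\ge1-\alpha\sigma_0/4$. Assume inductively that $\sqrt{w_j}\le2\mu^\kappa/\sqrt\gamma$. Since $\sqrt\mu\le\mu^\kappa$, (7) gives
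$$\sqrt{w_j^+}\le(1-\alpha/4)\,2\mu^\kappa/\sqrt\gamma\le2(\mu^+)^\kappa/\sqrt\gamma.$$
Finally, $(1-\alpha)\mu/\mu^+\le1-\alpha\sigma_0\le(\mu^+/\mu)^\kappa$. □

## 4 Random Tangent Planes

In Sects. 4–6 we take $m=3$. Let $dS$ be the uniform probability measure on the unit sphere, and let $\rho$ be a fixed positive $C^1$ probability density with respect to $dS$. The columns $a_j$ are independent with density $\rho$. For distinct unit vectors $a,p$ define
$$F(a,p):=\frac{a-(a^Tp)p}{1-a^Tp},\qquad f(u):=\int F(a,u)\rho(a)\,dS(a).$$
The integral converges because $\|F(a,p)\|\le2/\|a-p\|$. The vector $-f(u)$ is the mean tangential force that the logarithmic barrier exerts at the boundary point $u$. Our lower bounds apply whenever it is nonzero.

**Lemma 4.1** *One has $f(u)\ne0$ for almost every $u$ with $\rho(u)\ne1$.*

*Proof* For a rotation $Q$ we have $f(Qu)=Q\int F(a,u)\rho(Qa)\,dS(a)$. Hence $f$ is $C^1$. The spherical gradient of $u\mapsto\log(1-a^Tu)$ is $-F(a,u)$. This logarithm is the Green function of the sphere: its Laplacian is the unit point mass at $a$ minus $dS$. Therefore
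$$\operatorname{div}f=1-\rho.$$
Near a point where $\rho\ne1$, some component of $f$ thus has nonzero gradient. The zeros of $f$ near that point lie on a $C^1$ curve. □

For example, normalize a centered Gaussian vector with nonsingular covariance $\Sigma$. Then $\rho(a)=(\det\Sigma)^{-1/2}(a^T\Sigma^{-1}a)^{-3/2}$. Unless $\Sigma$ is a multiple of the identity, $f(u)\ne0$ for almost every $u$.

Fix $u$, and put $r_0=C_0\sqrt{\lambda/n}$ and $r_1=\lambda^{-1/3}$. A *cap of radius $r$* is a set $\{a:\|a-p\|\le r\}$ on the sphere.

**Lemma 4.2** *If $C_0=C_0(\rho)$ is large enough, the following hold with high probability.*

(i) *Each cap of radius $r\ge r_0$ contains at least one and at most $Cnr^2$ columns.*

(ii) $\big\|\frac1n\sum_{\|a_j-u\|>r_1}F(a_j,u)-f(u)\big\|\le Cr_1$.

*Proof* A cap of radius $r\le2$ has measure $r^2/4$. Cover the sphere by caps of radius $r_0/2$ centered at a maximal $r_0/2$-separated set. There are $O(n)$ of them. By Chernoff's bound and a union bound, each contains between 1 and $Cnr_0^2$ columns. A cap of radius $r\ge r_0$ contains one of these caps and meets $O(r^2/r_0^2)$ of them. This proves (i).

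In (ii), the truncation changes the mean by $O(r_1)$, and the summands have norm at most $2/r_1$. Chebyshev's inequality gives the claim. □

In Sects. 5 and 6 we assume (i) and (ii); the arguments there are deterministic. For a unit vector $p$, let $d_j=\|a_j-p\|$. Call $j$ *far* if $d_j\ge2r_0$, and *near* otherwise. There are at most $C\lambda$ near indices. Summing (i) over dyadic shells gives, for all $r>0$,
$$\sum_{\rm far}d_j^{-2}\le Cn\lambda,\qquad\sum_{{\rm far},\ d_j\le r}d_j^{-1}\le Cnr,\qquad\sum_{\rm far}d_j^{-3}\le Cn/r_0.\tag{8}$$

Let $y=tp$, with $t\ge0$, be feasible for (D). Then $s_j=1-t+td_j^2/2$, and some $d_j$ is at most $r_0$. It follows that
$$\|y\|\le1+r_0^2,\qquad s_j\ge d_j^2/4\quad\text{for all far }j.\tag{9}$$
For the second inequality it suffices to check $t=0$ and $t=1+r_0^2$.

By (9), the feasible region of (D) is bounded, so both problems are strictly feasible. The center with $\mu=1$ and the triple $(\mathbf e,0,\mathbf e)$ are well-scaled starts.

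Almost surely no four columns lie on an affine plane. An optimal $x^*$ then has at most three positive entries, and $\mathbf e^Tx^*\ge\|b\|=n$. The condition $\zeta\ge\|x^*+s^*\|_\infty$ of [4] therefore forces $\zeta\ge n/3\ge\lambda$.

## 5 Some Technical Lemmas

Let $W=1/(C_1\lambda)$, where the constant $C_1$ is so large that (8) gives $4W\sum_{\rm far}d_j^{-2}\le n/4$. We call a triple with $x,s>0$ *low* if
$$A^Ty+s=\mathbf e,\qquad xs\le W\mathbf e,\qquad\|b-Ax\|\le Wn.$$
For such a triple, near and far refer to the direction $p$ of $y$.

In a low triple the far constraints cannot balance the objective. Some near constraint must then have a large multiplier, and this constraint holds the dual iterate in place.

**Lemma 5.1** *If $(x,y,s)$ is low, then*
$$\sum_{\rm far}x_j\le\frac n4,\qquad\frac n2\le\sum_{\rm near}x_j\le2n,\qquad\big|\|y\|-1\big|\le r_0^2.$$
*If moreover $(y',s')$ is feasible for (D) and $xs'\le W\mathbf e$, then $\|y'-y\|\le6r_0$.*

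*Proof* The first inequality follows from (9) and the choice of $W$. Since $\sum_jx_j\ge\|Ax\|\ge3n/4$, the near sum is at least $n/2$. Its upper bound follows from
$$(1-2r_0^2)\sum_{\rm near}x_j-n/4\le p^TAx\le5n/4.$$

Some near index $j$ thus has $x_j\ge n/(C\lambda)$. For this index, $s_j\le C/n\le r_0^2$. Hence $\|y\|\ge a_j^Ty\ge1-r_0^2$, and (9) gives
$$\|y-a_j\|^2\le(1+r_0^2)^2+1-2(1-r_0^2)\le9r_0^2.$$
The same computation applies to $y'$, with the same index $j$. □

The next lemma locates $y$ when most products $x_js_j$ are close to a common value.

**Lemma 5.2** *Let $(x,y,s)$ be low, $0<\mu\le W$, $\eta\ge0$ and $r\ge r_0$. Suppose that $|x_js_j-\mu|\le\eta$ for all but at most $r^2n$ indices. Then*
$$\|y-u+\mu f(u)\|\le C\Big(\mu\lambda^{-1/3}+\eta+r+\frac{\|b-Ax\|}n\Big).$$

*Proof* Let $P=I-pp^T$ and $w=xs$. We have $\|Pa_j\|\le d_j$ and
$$Pu=\frac1n\sum_{\rm far}w_j\frac{Pa_j}{s_j}+\frac1n\sum_{\rm near}x_jPa_j+\frac1nP(b-Ax).\tag{10}$$
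The second term has norm at most $4r_0$. For far indices, $\|Pa_j\|/s_j\le4/d_j$. Thus (8) gives $\|Pu\|\le C/\lambda$.

By Lemma 5.1, $u^Tp\ge(1-2r_0^2)/2-1/4-W>0$. Consequently
$$\|u-p\|\le C/\lambda,\qquad\|u-y-Pu\|\le\|Pu\|^2+r_0^2\le C\|Pu\|/\lambda+r_0^2.\tag{11}$$

We evaluate the first term of (10) in three stages.

First replace $w_j$ by $\mu$. By (8), the nonexceptional indices cause an error $O(\eta)$. For the exceptional ones we use $|w_j-\mu|\le1$. Those with $d_j\le r$ cause an error $O(r)$ by (8), and the others an error of at most $4r$.

Next replace $s_j$ by $1-a_j^Tp=d_j^2/2$. These numbers differ by at most $r_0^2$. The error is therefore at most $\frac1n\sum_{\rm far}8r_0^2d_j^{-3}=O(r_0)$.

We are left with $\frac\mu n\sum_{\rm far}F(a_j,p)$. The indices with $\|a_j-u\|\le r_1$ have $d_j\le2r_1$ and contribute $O(\mu r_1)$. All other indices are far. The derivative of $F(a,p)$ with respect to $p$ along the sphere is $O(\|a-p\|^{-2})$, so these indices satisfy
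$$\|F(a_j,p)-F(a_j,u)\|\le C\|p-u\|/r_1^2\le Cr_1.$$
By Lemma 4.2(ii), the remaining sum equals $\mu f(u)+O(\mu r_1)$.

Hence $Pu-\mu f(u)$ obeys the bound in the statement, and (11) completes the proof. □

## 6 Iteration Bounds for Random Tangent Planes

### 6.1 Large-Update Methods

**Theorem 6.1** *Fix $\rho$ and $u$ with $f(u)\ne0$, and fix $\tau,\Gamma,\theta_0$. There is a constant $C$ such that the following holds with high probability. Every run of the feasible or infeasible method of Sect. 3.1 takes at least*
$$\frac{\sqrt n}{C(\log n)^{3/2}}$$
*steps before it completes an outer iteration with $\mu\le1/(C\log n)$.*

*Proof* Consider the values of $\mu$ at the ends of outer iterations. Let $\mu_1$ be the first that is at most $W/(2\Gamma_1)$, and let $\mu_2$ be the first that is at most $\mu_1/2$. Since $\theta\le\theta_0$, both are at least $1/(C\lambda)$. We count the steps between the corresponding iterates.

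In the infeasible case, divide each pair $(y,s)$ by the factor $1-\nu+\nu\zeta$ in (4). This factor lies in $[1,1+\mu/\lambda]$, and the resulting pair is feasible for (D). Also, (4) gives $\|b-Ax\|\le2n\mu/\lambda$.

In both cases Lemma 3.1 now shows that all iterates under consideration are low, and that all steps satisfy $xs^+\le W\mathbf e$. By Lemma 5.1, each step moves $y$ by at most $6r_0$.

At the two end points, (2) shows that $|v_j-1|\le n^{-1/4}$ for all but $2\tau\sqrt n$ indices. Thus Lemma 5.2 applies with $\eta=o(\mu_1)$ and $r=O(n^{-1/4})$. The end points satisfy
$$y=u-\mu_if(u)+o(\mu_1),\qquad i=1,2.$$
Their distance is at least $\mu_1\|f(u)\|/3$. Dividing by $6r_0$ proves the theorem. □

At the end of an outer iteration the gap is $(1+o(1))n\mu$, and the optimal value is $(1+o(1))n$. So the bound already applies to a relative accuracy of order $1/\log n$.

The exponent $1/2$ cannot be increased. Take the feasible method with $\psi_q$, $q=\frac12\log n$, constant $\theta$ and the default step size. It needs $O(\sqrt n\log n)$ steps per outer iteration on every instance [1, 2]. From $\mu=1$ it reaches the above accuracy in $O(\log\log n)$ outer iterations.

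The search directions entered the proof only through Lemma 3.1 and the residual formulas (4). Hence the theorem holds for any other directions with these properties.

### 6.2 Long-Step Methods

A long-step method need never return to a small neighborhood. We show that if $y$ hardly moves, then most coordinates become centered anyway.

**Theorem 6.2** *Fix $\rho$ and $u$ with $f(u)\ne0$, and fix $\gamma,\sigma_0\in\,]0,1[$. There is a constant $C$ such that the following holds with high probability. Every run of the long-step method from a well-scaled start, with $\sigma\ge\sigma_0$ in all iterations, takes at least $\sqrt n/(\log n)^C$ steps before $x^Ts\le n/(\log n)^C$.*

*Proof* Take $\kappa$ from Lemma 3.2, and put $B=2/\kappa^2$ and $\Lambda=\lambda^{-5B}$. Let $k_0,k_1,k_2$ be the first indices with
$$\mu_{k_0}\le\lambda^{-1/\kappa},\qquad\mu_{k_1}\le\lambda^{-B},\qquad\mu_{k_2}\le\mu_{k_1}/2.$$
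Each of these values is at least $\sigma_0$ times its threshold. Since $x^Ts\ge\gamma n\mu$, it suffices to bound $k_2$ from below.

From index $k_0$ onwards, Lemma 3.2 bounds the entries of $xs$ and $xs^+$ by $C\lambda^{-2}$. Moreover $\|b-Ax\|\le2n\mu\le2n\lambda^{-2}$. Thus the iterates are low, and each step moves $y$ by at most $6r_0$. We claim that
$$\sum_{k=k_0}^{k_2-1}\|y^{k+1}-y^k\|>\Lambda.\tag{12}$$
This gives $k_2\ge\Lambda/(6r_0)$ and proves the theorem.

Suppose that (12) fails. By (9) and Lemma 4.2(i), all but $Cn\sqrt\Lambda$ indices have $s_j^{k_0}\ge2\sqrt\Lambda$. For such an index, $s_j\ge\sqrt\Lambda$ up to iteration $k_2$. The relative changes $|q_j|$ therefore sum to at most $\sqrt\Lambda$. By (5) and (6),
$$|w_j^k-\mu_k|\le\Pi_k+2\sqrt\Lambda,\qquad\text{where }\Pi_k:=\prod_{i=k_0}^{k-1}(1-\alpha_i).$$
We also have $\|b-Ax^k\|\le2n\Pi_k$. For $k\in\{k_1,k_2\}$, Lemma 3.2 gives
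$$\Pi_k\le(\mu_k/\mu_{k_0})^{1+\kappa}\le C\lambda^{-(B-1/\kappa)(1+\kappa)}=o(\lambda^{-B}).$$
Apply Lemma 5.2 with $r=C\Lambda^{1/4}=o(\lambda^{-B})$. It yields $y^k=u-\mu_kf(u)+o(\lambda^{-B})$ for both indices. Hence $\|y^{k_2}-y^{k_1}\|\ge\lambda^{-B}/C>\Lambda$, a contradiction. □

## 7 Iteration Bound for Gaussian Matrices

Now let $m=\lfloor\sqrt n\rfloor$, and let the entries of $A$ be independent standard Gaussian variables. By rotational symmetry we may take $u$ to be the first unit vector.

With high probability, $\|A^Ty\|_1\ge n\|y\|/2$ for all $y$, and $\|A\mathbf e\|=o(n)$. The feasible region of (D) then has bounded radius, and optimal solutions satisfy $\mathbf e^T(x^*+s^*)=O(n)$. So the all-one start is not too small in the $\ell_1$ sense.

**Theorem 7.1** *Fix $\gamma\in\,]0,1[$ and $\varepsilon\in\,]0,1/24[$. With high probability, every run of the long-step method from $(\mathbf e,0,\mathbf e)$, with arbitrary $\sigma\in[0,1]$, needs more than $n^{1/12-2\varepsilon}$ steps to halve the residual $\|b-Ax\|$.*

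We shall show that $y$ stays close to the line spanned by $u$. The constraints that meet this line then stop the steps one after another.

### 7.1 Setting of the Proof

Write $a_j=(g_j,h_j)$ and $y=(t,z)$, with $g_j,t\in\mathbb R$. Put
$$K=\lfloor n^{1/12-2\varepsilon}\rfloor,\qquad\delta=n^{-1/12+\varepsilon},\qquad Z=n^{-5/24+\varepsilon/2},\qquad G_i=(1-4\delta)^i\sqrt{11\lambda/6}.$$
Note that $K\delta\le n^{-\varepsilon}$. Define
$$S_i=\{j:|g_j|>(1-2\delta)G_i\},\qquad J=\{j:|g_j|\le\sqrt{3\lambda/2}\}.$$
The sets $S_0\subseteq\dots\subseteq S_K$ are disjoint from $J$.

The letter $N$ denotes a factor of the form $\exp(C\sqrt\lambda)$, which may change from line to line. It absorbs powers of $\lambda$, and $N=n^{o(1)}$. The following hold with high probability.

(G1) $\max_j|g_j|\le2\sqrt\lambda$, $|S_K|\le Nn^{1/12}$ and $n-|J|\le Nn^{1/4}$. For each $i\le K$ and each sign, some $\pm g_j$ lies in $[(1-3\delta)G_i,(1-2\delta)G_i]$.

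(G2) $m/2\le\|h_j\|^2\le2m$, and $|h_j^Th_l|\le N\sqrt m$ for $j\ne l$. Moreover $\|A\mathbf e\|\le Nn^{3/4}$ and $\frac n2I\preceq\sum_Ja_ja_j^T\preceq AA^T\preceq2nI$.

(G3) For every $g\in\mathbb R$ and every $l$, the sums over $\{j:g_j\le g\}$ of $h_j$, of $h_j^Th_l$, and of $h_jh_j^T-I$ have norm at most $Nn^{3/4}$.

Indeed, the cardinality bounds follow from Markov's inequality, and each interval in (G1) contains at least $n^\varepsilon/3$ points in expectation. The other statements follow from standard Gaussian tail and singular value bounds [17, Chaps. 2–4] and a union bound. For (G3), condition on the $g_j$; there are then only $n$ nonempty sets to consider.

By summation by parts, (G3) has the following consequence. If a function $\phi$ has supremum norm and total variation at most $V$, then the three sums over $J$, with weights $\phi(g_j)$, have norm at most $NVn^{3/4}$.

Follow the line segments of the first $K$ steps. During the step from iterate $i$ to iterate $i+1$, monitor the inequalities
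$$\nu\ge\tfrac12,\qquad\|z\|\le Z,\qquad|h_j^Tz|\le\delta\quad(j\notin S_i).\tag{13}$$
Initially they are strict. Suppose that one of them becomes an equality. Stop at the first such moment, shortening the current step if necessary, and call the resulting point iterate $k$. We shall prove that (13) is strict at this point. This contradiction proves the theorem.

Since $\nu_k\ge1/2$, we have $\sum_{i<k}\alpha_i\le1$. At the original iterates, $\sqrt{w_j}\ge\sqrt\gamma\,\nu$. This extends to the segments, on which $\sqrt{w_j}$ is concave and $\nu$ is affine. With Lemma 3.2 we get
$$\gamma/4\le w_j^i\le1/\gamma,\qquad i\le k.\tag{14}$$
From now on $S:=S_{k-1}$ and $y^i=(t_i,z_i)$.

**Lemma 7.1** *For $i\le k$ one has $|t_i|\le1/G_i$, $x_j^i\le C/\delta$ for $j\notin S$, and $1/20\le s_j^i\le2$ for $j\in J$. For $i<k$ one has $\|y^{i+1}-y^i\|\le C\alpha_i$.*

*Proof* For $i\ge1$, choose $g_j$ with the sign of $t_i$ from the interval in (G1) with index $i-1$. Then $j\notin S_{i-1}$. From $s_j^i>0$ and (13),
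$$|t_i|\le\frac{1+\delta}{(1-3\delta)G_{i-1}}\le\frac1{G_i}.$$
For $j\in J$ this gives $|g_jt_i|\le\sqrt{9/11}+o(1)$, and the bounds on $s_j^i$ follow. For $j\notin S$ and $i<k$ it gives $s_j^i\ge\delta$. Then $x_j^{i+1}\le C/\delta$ by Lemma 3.2.

Finally, put $d=y^{i+1}-y^i$ and sum (6) over the coordinates:
$$\sum_jw_jq_j^2=\alpha_i\sum_jq_j(\sigma_i\mu_i-w_j)+\alpha_i(b-Ax^i)^Td\le C\alpha_i\big(\sqrt n\|q\|+n\|d\|\big).$$
By (G2), $\|q\|^2\ge\frac14\sum_J(a_j^Td)^2\ge n\|d\|^2/8$. Together with (14), this gives $\|d\|\le C\alpha_i$. □

### 7.2 Dependence of a Multiplier on Its Slack History

Put $\beta_i=\min\{1,\alpha_i\sqrt\lambda+\delta\}$, so that $\sum_{i<k}\beta_i\le2\sqrt\lambda$. For a history $\mathbf s=(s_0,\dots,s_k)$ of one slack variable, define $q_i=s_{i+1}/s_i-1$ and
$$\omega_0=1,\qquad\omega_{i+1}=(1+q_i)\big((1-\alpha_i-q_i)\omega_i+\alpha_i\sigma_i\mu_i\big),\qquad X_i=\omega_i/s_i.\tag{15}$$
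By (1), the actual history $\mathbf s_j=(s_j^i)_{i\le k}$ satisfies $\omega_i(\mathbf s_j)=w_j^i$ and $X_i(\mathbf s_j)=x_j^i$.

Let $\Omega$ be the convex set of histories in $[1/20,2]^{k+1}$ with $|s_{i+1}-s_i|\le C_2\beta_i$. By Lemma 7.1, for a suitable constant $C_2$ it contains all $\mathbf s_j$ with $j\in J$. It also contains
$$\bar{\mathbf s}(g):=(1-gt_i)_{i\le k},\qquad|g|\le\sqrt{3\lambda/2}.$$

**Lemma 7.2** *On $\Omega$ one has*
$$|X_i|\le N,\qquad|DX_i[\xi]|\le N\|\xi\|_\infty,\qquad|D^2X_i[\xi,\xi']|\le N\|\xi\|\|\xi'\|.$$
*The same bounds hold for $\omega_i$.*

*Proof* Write (15) as $\omega_{i+1}=U(q_i)\omega_i+V(q_i)$, where
$$U(q)=1-\alpha_i-\alpha_iq-q^2,\qquad V(q)=\alpha_i\sigma_i\mu_i(1+q).$$
On $\Omega$ we have $|U|\le1+C\beta_i$ and $|U'|,|V|,|V'|\le C\beta_i$. Also $U''=-2$ and $V''=0$. With $\hat\xi_i=|\xi_i|+|\xi_{i+1}|$, the first two derivatives of $q_i$ are bounded by $C\hat\xi_i$ and $C\hat\xi_i\hat\xi_i'$.

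Any product of the factors $U$ over consecutive steps is at most $N$ in absolute value. Unrolling the recursion and its derivatives gives, successively, $|\omega_i|\le N$,
$$|D\omega_i[\xi]|\le N\sum_l\beta_l\hat\xi_l,\qquad|D^2\omega_i[\xi,\xi']|\le N\Big(\|\xi\|_\infty\|\xi'\|_\infty+\sum_l\hat\xi_l\hat\xi_l'\Big).$$
These imply the bounds for $\omega_i$. Division by $s_i\ge1/20$ preserves them. □

Define
$$\phi_{il}(g):=-\frac{\partial X_i}{\partial s_l}(\bar{\mathbf s}(g)),\qquad T_{il}:=\frac1n\sum_{j\in J}\phi_{il}(g_j).$$
The matrix $T$ is lower triangular. The next lemma shows that no choice of steps can amplify a perturbation by more than a factor $N$.

**Lemma 7.3** *Let $\xi_0=0$, and suppose that $\min\{|\xi_i|,|(T\xi)_i|\}\le\eta$ for all $i\le k$. Then $|\xi_i|\le N\eta$ and $|(T\xi)_i|\le N\eta$ for all $i\le k$.*

*Proof* By (13), (14) and Lemma 7.2, for $j\in J$,
$$\omega_i(\bar{\mathbf s}(g_j))=w_j^i+O(N\delta)\in[\gamma/8,2/\gamma].$$
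Let $D_i$ be the maximum of $|D\omega_i[\xi]|$ over these points $\bar{\mathbf s}(g_j)$. Differentiating (15) gives
$$D_{i+1}\le D_i+C\beta_i(D_i+|\xi_i|+|\xi_{i+1}|).$$
Furthermore,
$$X_{i+1}=\frac{(2-\alpha_i)\omega_i+\alpha_i\sigma_i\mu_i}{s_i}-\frac{\omega_is_{i+1}}{s_i^2}.$$
Regard this as a function of $s_{i+1}$, $\omega_i$ and $s_i$. Its partial derivatives are, respectively, $-\omega_i/s_i^2$, $O(1)$, and
$$(\alpha_i\omega_i-\alpha_i\sigma_i\mu_i+2\omega_iq_i)/s_i^2=O(\beta_i).$$
Hence
$$(T\xi)_{i+1}=T_{i+1,i+1}\xi_{i+1}+O(D_i+\beta_i|\xi_i|),\qquad T_{i+1,i+1}\ge1/C.$$
Under either alternative in the hypothesis, $|\xi_{i+1}|\le C_3(\eta+D_i+\beta_i|\xi_i|)$ for a constant $C_3$. Thus $M_i:=\max\{\eta+D_i,|\xi_i|/C_3\}$ satisfies $M_0=\eta$ and $M_{i+1}\le(1+C\beta_i)M_i$. This bounds $\xi$, and Lemma 7.2 then bounds $T\xi$. □

**Lemma 7.4** *For $i\le k$,*
$$\sum_lT_{il}z_l=-\frac1n\sum_{j\in S}x_j^ih_j+E_i,\tag{16}$$
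*where $\|E_i\|\le Nn^{-\varepsilon}Z$, and $|h_p^TE_i|\le Nn^{-1/12}$ for all $1\le p\le n$.*

*Proof* The last $m-1$ rows of $Ax^i=(1-\nu_i)b+\nu_iA\mathbf e$ read
$$\sum_jx_j^ih_j=\nu_i\sum_jh_j.$$
For $j\in J$, Taylor's theorem and Lemma 7.2 give
$$x_j^i=X_i(\bar{\mathbf s}(g_j))+\sum_l\phi_{il}(g_j)\,h_j^Tz_l+R_j,\qquad|R_j|\le N\sum_l(h_j^Tz_l)^2.$$
Substitution yields (16), with four contributions to $E_i$.

(a) The function $g\mapsto X_i(\bar{\mathbf s}(g))$ has supremum norm and variation at most $N$. By (G3), its contribution and the term $\frac{\nu_i}n\sum_jh_j$ are at most $Nn^{-1/4}$. This holds both in norm and after multiplication by $h_p^T$.

(b) Each $\phi_{il}$ has supremum norm and variation at most $N\sqrt K$. By (G3), replacing $h_jh_j^T$ by $I$ in the linear terms causes an error of norm at most $Nn^{-1/4}K^{3/2}Z\le Nn^{-1/8}Z$. After multiplication by $h_p^T$, the error is at most $NK^{3/2}Z\le Nn^{-1/12}$.

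(c) By (13), $|R_j|\le N\delta\sum_l|h_j^Tz_l|$. Hence (G2) gives
$$\Big\|\frac1n\sum_JR_jh_j\Big\|\le N\delta KZ\le Nn^{-\varepsilon}Z.$$
Treating the index $j=p$ separately, we also get
$$\frac1n\sum_J|R_j||h_j^Th_p|\le NKZ^2\sqrt m+NK\delta^2m/n\le Nn^{-1/12}.$$

(d) There are at most $Nn^{1/4}$ indices outside $J\cup S$, and they have $x_j^i\le C/\delta$. They contribute at most $Nn^{-5/12}$ in norm, and at most $Nn^{-1/6}$ after multiplication by $h_p^T$.

Since $n^{-1/4}\le n^{-\varepsilon}Z$, the lemma follows. □

### 7.3 Proof of Theorem 7.1

Let $Y$ be the maximum of $mx_j^i/n$ over $j\in S$ and $i\le k$, with $Y=0$ if $S$ is empty. Fix an index $p$ and put $\xi_i=h_p^Tz_i$. Multiply (16) by $h_p^T$. By (G1) and (G2),
$$\Big|(T\xi)_i+\mathbf 1_{\{p\in S\}}\frac{x_p^i\|h_p\|^2}n\Big|\le\eta:=N\big(n^{-1/12}+n^{-1/6}Y\big).\tag{17}$$

First let $p\in S$. If $s_p^i\ge1$, then $x_p^i\le1/\gamma$, so $|(T\xi)_i|\le\eta+1$. If $s_p^i<1$, then $|\xi_i|=|1-g_pt_i-s_p^i|\le C$. Lemma 7.3 therefore gives $|(T\xi)_i|\le N(1+\eta)$ for all $i$. By (17), $Y\le N(1+n^{-1/6}Y)$. Hence
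$$Y\le N,\qquad\eta\le Nn^{-1/12}.$$

Next let $p\notin S$. Then (17) and Lemma 7.3 give $|h_p^Tz_k|\le Nn^{-1/12}<\delta$. So the last group of inequalities in (13) is strict.

By (G1) and (G2), the Gram matrix of the vectors $h_j$, $j\in S$, has norm at most $3m$. Therefore
$$\Big\|\frac1n\sum_Sx_j^ih_j\Big\|\le\frac Ym\sqrt{3m|S|}\le Nn^{-5/24}.$$
Take the inner product of (16) with an arbitrary unit vector and apply Lemma 7.3. This gives $\|z_k\|\le Nn^{-\varepsilon/2}Z<Z$.

It remains to show that $\nu_k>1/2$. The first row of the primal equations reads
$$(1-\nu_k)n+\nu_k\sum_jg_j=\sum_jx_j^kg_j.\tag{18}$$
By $Y\le N$ and Lemma 7.1, the indices outside $J$ contribute $o(n)$ to the right-hand side.

By Lemma 7.1 and (13), $\|y^i\|\le C\lambda^{-1/2}$ and $\|y^{i+1}-y^i\|\le C\min\{\alpha_i,\lambda^{-1/2}\}$. For $j\in J$, the relative change of $s_j$ in step $i$ is at most $20|a_j^T(y^{i+1}-y^i)|$. Thus (5), (6) and (G2) give
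$$\frac1n\sum_J|w_j^k-\mu_k|\le C\sum_{i<k}\alpha_i\lambda^{-1/2}=o(1).$$
On $J$ both $w_j^k$ and $x_j^k$ are bounded, and $x_j^k-w_j^k=x_j^k\,a_j^Ty^k$. It follows that $\sum_J(x_j^k-\mu_k)^2=o(n)$.

By (G1) and (G2), $\sum_jg_j^2\le2n$, and both $\sum_jg_j$ and $\sum_Jg_j$ are $o(n)$. The Cauchy–Schwarz inequality now turns (18) into $1-\nu_k=o(1)$.

All inequalities in (13) are thus strict at iterate $k$, which is the desired contradiction. Hence $\nu>1/2$ after each of the first $K$ steps. □

## 8 Conclusions

For the methods of Sect. 3, the factor $\sqrt n$ is not an artifact of worst-case analysis. Up to logarithmic factors, it is unavoidable on problems with three dual variables and independent constraints from a fixed smooth distribution. For the infeasible long-step method, a polynomial lower bound persists even for standard Gaussian matrices.

Both models have many more columns than rows, and the bounds concern methods that aim at equal products $x_js_j$. The weighted path of Lee and Sidford [18] has a bound of $\sqrt m$ iterations per digit, up to logarithmic factors. Theorem 6.1 shows that its advantage over kernel methods is realized on random instances.

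The following questions remain open.

- Our proofs do not cover different primal and dual step sizes, centering steps of unbounded overshoot, or Mehrotra's corrector. In particular, they do not cover the practical variant in [4]. Can these devices create large products $x_js_j$ that act as useful weights?
- We do not expect the exponent $1/12$ to be sharp. A heuristic count suggests $\min\{m,\sqrt{n/m}\}$ iterations for Gaussian matrices, up to logarithmic factors. We have not proved this.
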